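# Predefined-Time Stability Is Undecidable for Strongly Monotone Generalized Inverse Mixed Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-time and predefined-time dynamical systems proposed by Tran for the generalized inverse mixed variational inequality problem (GIMVIP) with data $(F,h,g,\Omega)$. Their stability theory combines monotonicity assumptions with smallness conditions on the constants. We ask whether an exact test can replace the smallness conditions, and prove that it cannot.

Let $F$ and $h$ be $\lambda$-strongly monotone and $\alpha$-Lipschitz, and let $(F,h)$ be a $\mu$-strongly monotone couple. If $\alpha^2-\mu<2\lambda^2$, an elementary argument gives predefined-time stability. We show that as soon as $\alpha^2-\mu>2\lambda^2$, global finite-time, fixed-time and predefined-time stability are undecidable, and in fact $\Pi^0_2$-hard. This holds in a fixed dimension, with fixed linear $F$ and $h$, fixed sign constraints, and a strongly convex quadratic $g$ of which only the linear term varies. For the same constants, every smooth flow without rest points on a closed manifold occurs as an attractor for a suitable convex $g$.

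## 1 Introduction

We equip $\mathbb R^d$ with its Euclidean structure. Let $F,h:\mathbb R^d\to\mathbb R^d$, let $\Omega$ be a nonempty closed convex set, and let $g:\Omega\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The GIMVIP asks for $\bar w$ with

$$F(\bar w)\in\Omega,\qquad \langle h(\bar w),v-F(\bar w)\rangle+g(v)-g(F(\bar w))\ge0\quad\forall v\in\Omega. \tag{1}$$

The case $F=I$ is a mixed variational inequality, and the case $h=I$ is an inverse one.

A common way to solve (1) is to move against its proximal residual. Xia and Wang [1] studied this flow for $g=0$, and Tangkhawiwetkul [2] studied it for general $g$. Tran [3] rescaled it to obtain finite-time and predefined-time convergence. Recently, Smith and Jalilzadeh [4] showed that for affine operators and $g=0$ the residual is strongly monotone when the linear parts satisfy $\|F-h\|<\lambda_{\min}(\operatorname{sym}(F+h))$.

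The hypotheses in [3] are of two kinds. Parts (i) and (ii) of its Assumption (A) are monotonicity properties, while parts (iii) and (iv) are smallness conditions that keep $F$ close to $h$. Strong monotonicity of the couple already makes (1) well posed. This raises a question. *Is there a checkable criterion that is necessary and sufficient for stability, at least for data like the example in [3], with linear operators, a quadratic function and sign constraints?*

We prove that there is none. We fix strongly monotone rational matrices $F,h$ forming a strongly monotone couple, a positive definite rational matrix $Q$, rational vectors $q_0,q_1$, and a set $\Omega$ defined by sign constraints. We then let

$$g_k(v)=\tfrac12\langle Qv,v\rangle+\langle q_0+10^{10k}q_1,v\rangle,\qquad k=1,2,\dots \tag{2}$$

If the $k$-th Turing machine halts on every input, all trajectories of Tran's system reach the solution by the predefined time. Otherwise some trajectory blows up by that time. The construction works with $\|F-h\|/\lambda_{\min}(\operatorname{sym}(F+h))$ arbitrarily close to $1$, so undecidability begins immediately beyond the condition of [4].

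Blondel et al. [5, 6] proved that global stability is undecidable for piecewise affine maps in discrete time. In continuous time, undecidability is known for Lyapunov stability of polynomial vector fields (Korda [7]) and for global asymptotic stability of homogeneous ones (Shevchenko, Liu and Liu [8]). Simulations of machines by differential equations, including piecewise linear ones, are older [9, 10]. These results do not cover the present situation. Here the vector field is the residual of a well-posed monotone problem, it is a bi-Lipschitz homeomorphism, its equilibrium is locally exponentially stable, and the machine must be encoded in a convex function. The convergence time must also be bounded uniformly over all initial points.

Several ideas are borrowed. The two-phase clock follows Branicky [9]. Restarting a machine with a growing time budget, and sending illegal states to the equilibrium, follow [5, 6]. Our result on attractors is in the spirit of Smale [11] and Tao [12], and its proof uses Fitzpatrick's function [13] and Nash's device of adding fast rotations.

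Section 2 collects preliminaries, and Section 3 constructs the problem data. Section 4 treats finite-time stability, and Section 5 treats fixed-time and predefined-time stability. Section 6 describes possible attractors, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notions and auxiliary results

Fix $\lambda,\alpha,\mu>0$. We work under the following assumption.

**(H)** The maps $F$ and $h$ are $\lambda$-strongly monotone and $\alpha$-Lipschitz, and
$$\langle F(w)-F(v),h(w)-h(v)\rangle\ge\mu\|w-v\|^2\quad\forall w,v\in\mathbb R^d .$$

Then $F$ is $\lambda/\alpha^2$-cocoercive, so (H) implies parts (i) and (ii) of Assumption (A) in [3]. Moreover, $F-h$ is Lipschitz with constant
$$\Lambda:=\sqrt{2\alpha^2-2\mu}.$$

Write $\operatorname{prox}^g_\Omega(u)=\operatorname{argmin}_{v\in\Omega}\{g(v)+\frac12\|v-u\|^2\}$. By Moreau [14], proximal operators are firmly nonexpansive, and they are exactly the nonexpansive gradients of convex functions. Equivalently, *$P$ is a proximal operator if and only if $2P-I$ is a nonexpansive gradient field.*

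For $\nu>0$ put $\phi(\varrho)=\min\{\varrho,1/\varrho\}^\nu$, with $\phi(0)=0$. Note that $\phi(\varrho')\le C^\nu\phi(\varrho)$ whenever $\varrho/C\le\varrho'\le C\varrho$.

**Lemma 1.** *Let $f\ge0$ be continuous on an interval $I$, and let $C,c>0$. If $f(t)\le Ce^{-c(t-t_0)}f(t_0)$ for all $t_0\le t$ in $I$, then $\int_I\phi(f)\,dt\le 2C^\nu/(c\nu)$.*

*Proof.* We may assume that $I$ is compact. Let $t_*$ be a point where $f=1$, if there is one. Otherwise let $t_*$ be the left endpoint if $f<1$ on $I$, and the right endpoint if $f>1$ on $I$. In each case $\phi(f(t))\le (Ce^{-c|t-t_*|})^\nu$. ∎

Differential inequalities for norms are understood almost everywhere.

### 2.2 Equilibrium points and stability

We use the terminology of [3]. An equilibrium is *finite-time stable* if it is Lyapunov stable and all nearby trajectories reach it in finite time. It is *globally finite-time stable* if, in addition, every trajectory reaches it in finite time. It is *fixed-time stable* if these settling times are also bounded, and *predefined-time stable* if they are bounded by a parameter $T_d$ chosen by the user. Trajectories are stopped when they reach the equilibrium.

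### 2.3 A nominal dynamical system

The solutions of (1) are the zeros of the residual
$$\Xi(w)=F(w)-\operatorname{prox}^g_\Omega\big(F(w)-h(w)\big).$$
The nominal system is
$$\dot w=-\Xi(w). \tag{3}$$
The finite-time and predefined-time systems of [3], with proximal parameter $\gamma=1$, are
$$\dot w=-a_1\|\Xi(w)\|^{k_1-1}\,\Xi(w) \tag{4}$$
and
$$\dot w=-\frac{G_d}{T_d}\tau(w)\Xi(w),\qquad \tau=a_1\|\Xi\|^{k_1-1}+a_2\|\Xi\|^{k_2-1}+a_3\|\Xi\|^{-k_3}. \tag{5}$$
Throughout, $a_1,a_2,a_3>0$, $0<k_1<1<k_2$ and $k_3\ge0$ are arbitrary but fixed, and $\nu=\min\{1-k_1,k_2-1\}$.

The following error bound is of a standard type; compare [15].

**Proposition 2.** *Under (H), problem (1) has a unique solution $\bar w$, and*
$$\frac{\mu}{2\alpha}\|w-v\|\le\|\Xi(w)-\Xi(v)\|\le2\alpha\|w-v\|.$$

*Proof.* We have
$$\Xi=\tfrac12(F+h)-\tfrac12(2\operatorname{prox}^g_\Omega-I)\circ(F-h). \tag{6}$$
Let $\varrho_\pm=\|(F\pm h)(w)-(F\pm h)(v)\|$. By (6), $2\|\Xi(w)-\Xi(v)\|$ lies between $\varrho_+-\varrho_-$ and $\varrho_++\varrho_-$. The bounds follow from $\varrho_+^2-\varrho_-^2\ge4\mu\|w-v\|^2$ and $\varrho_++\varrho_-\le4\alpha\|w-v\|$. Thus $\Xi$ is injective with closed range. Its range is open by invariance of domain, so $\Xi$ is bijective. ∎

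A solution $w(t)$ of (3) with $w(0)\ne\bar w$ exists for all $t$ and never meets $\bar w$. Away from $\bar w$, the gains in (4) and (5) are positive and locally Lipschitz, so all three systems have the same orbits. System (5) traverses the whole forward orbit in time
$$\frac{T_d}{G_d}\int_0^\infty\frac{dt}{\tau(w(t))}\le C_0\frac{T_d}{G_d}\int_0^\infty\phi(\|w(t)-\bar w\|)\,dt. \tag{7}$$
By Proposition 2, $C_0$ depends only on $\alpha,\mu,a_1,a_2,k_1,k_2$.

The next result is the elementary side of our threshold. It combines the arguments of [3] and [4].

**Proposition 3.** *If (H) holds and $\Lambda<2\lambda$, then (4) is globally finite-time stable, and (5) is predefined-time stable for a suitable $G_d$.*

*Proof.* By (6), $\Xi$ is strongly monotone with modulus $c=\lambda-\Lambda/2$. Hence $e^{ct}\|w(t)-\bar w\|$ is nonincreasing along (3). The settling time of (4), which is $a_1^{-1}\int_0^\infty\|\Xi(w(t))\|^{1-k_1}dt$, is therefore finite. For (5), use (7) and Lemma 1. ∎

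## 3 Construction of the problem data

From now on assume $\Lambda>2\lambda$, that is, $\alpha^2-\mu>2\lambda^2$. Choose a rational $p>0$ with $\mu<p^2<\alpha^2-2\lambda^2$. Then choose rationals $\delta>\lambda_0\ge\lambda$ so close to $\lambda$ that
$$\lambda_0^2+p^2+\delta^2\le\alpha^2,\qquad \lambda_0^2+p^2-\delta^2\ge\mu. \tag{8}$$

Identify $\mathbb C$ with $\mathbb R^2$, and write $w=(z,\eta,\xi)\in\mathbb C^{d_1}\times\mathbb C^{d_1}\times\mathbb C^{d_2}=\mathbb R^d$. Define
$$F=G+J,\qquad h=G-J, \tag{9}$$
where
$$Gw=\big((\lambda_0-ip)z,\ (\lambda_0+ip)\eta,\ (\lambda_0-ip)\xi\big),\qquad Jw=(-\delta\eta,\ \delta z,\ 0).$$
A direct computation gives
$$\langle Gw,w\rangle=\lambda_0\|w\|^2,\quad \|Gw\|^2=(\lambda_0^2+p^2)\|w\|^2,\quad \|Jw\|\le\delta\|w\|,\quad \langle Jw,w\rangle=\langle Jw,Gw\rangle=0.$$
By (8), the operators (9) satisfy (H).

**Example 1.** Take $\lambda_0=1$, $\delta=p=2$, $d_1=1$ and $d_2=0$. Then (H) holds on $\mathbb R^4$ with $\lambda=\mu=1$ and $\alpha=3$. For $g=0$ and $\Omega=\{(v,v):v\in\mathbb C\}$, system (3) reads $\dot z=(1+2i)z$, $\dot\eta=-(3+2i)\eta$. So (H) alone does not imply stability.

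For $u=(u_1,u_2)\in\mathbb C^{d_1}\times\mathbb C^{d_1}$, let
$$P_0u=\tfrac12(u_1,u_2)+\tfrac{\lambda_0}{2\delta}(u_2,u_1).$$
This operator is symmetric, and $0\prec P_0\prec I$ because $\lambda_0<\delta$.

**Definition 1.** The pair $(\Omega,g)$ *realizes* a map $N:\mathbb C^{d_1}\to\mathbb C^{d_1}$ if
$$\operatorname{prox}_\Omega^g(u,0)=\big(P_0u+\Psi(u),\ \Theta(u)\big),$$
where $(\Psi,\Theta)$ is $\lambda_0/(4\delta)$-Lipschitz and $\Psi(0,2\delta z)=(pN(z),0)$ for all $z$.

In that case, with $u=(-2\delta\eta,2\delta z)$, system (3) becomes
$$\dot z=ipz+\Psi_1(u),\qquad \dot\eta=-(2\lambda_0+ip)\eta+\Psi_2(u),\qquad \dot\xi=-(\lambda_0-ip)\xi+\Theta(u). \tag{10}$$
The subspace $\eta=0$ is invariant, and on it
$$\dot z=p\,(iz+N(z)). \tag{11}$$
The next lemma shows that (11) governs every trajectory.

**Lemma 4.** *Let $(\Omega,g)$ realize $N$, and let $w=(z,\eta,\xi)$ solve (3) for $t\ge0$.*

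*(i) The function $e^{3\lambda_0t/2}\|\eta(t)\|$ is nonincreasing, and some solution $\tilde z$ of (11) satisfies $\|z(t)-\tilde z(t)\|\le\frac12\|\eta(t)\|$ for all $t\ge0$.*

*(ii) If $N(0)=0$, there is a continuous $U\ge0$ such that $e^{\lambda_0t}U(t)$ is nonincreasing and*
$$\tfrac15\max\{\|\tilde z\|,U\}\le\|w-\bar w\|\le3\max\{\|\tilde z\|,U\}.$$

*Proof.* (i) As a function of $(z,\eta)$, the pair $(\Psi,\Theta)$ is $\lambda_0/2$-Lipschitz. Hence $\|\Psi_2(u)\|\le\frac{\lambda_0}2\|\eta\|$, which gives the first claim.

Next, $pN$ is $\lambda_0/2$-Lipschitz, multiplication by $ip$ is skew, and $z$ solves (11) up to an error of norm at most $\frac{\lambda_0}{2}\|\eta\|$. Let $z_T$ solve (11) with $z_T(T)=z(T)$. Gronwall's inequality in backward time gives, for $0\le t\le T$,
$$\|z_T(t)-z(t)\|\le\frac{\lambda_0}2\int_t^Te^{\lambda_0(t'-t)/2}\|\eta(t')\|\,dt'\le\tfrac12\|\eta(t)\|.$$
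Take for $\tilde z(0)$ a limit point of $z_T(0)$ as $T\to\infty$.

(ii) By (10), $\bar w=(0,0,\bar\xi)$ with $\bar\xi=\Theta(0)/(\lambda_0-ip)$. The solution $\tilde z$ extends to all of $\mathbb R$, and $\|\tilde z(t')\|\le e^{\lambda_0(t-t')/2}\|\tilde z(t)\|$ for $t'\le t$. Therefore
$$\tilde\xi(t)=\int_{-\infty}^te^{-(\lambda_0-ip)(t-t')}\big(\Theta(0,2\delta\tilde z(t'))-\Theta(0)\big)\,dt'$$
is well defined, and $\|\tilde\xi\|\le\|\tilde z\|$. The difference $\xi^*=\xi-\bar\xi-\tilde\xi$ satisfies
$$\dot\xi^*=-(\lambda_0-ip)\xi^*+\Theta(u)-\Theta(0,2\delta\tilde z).$$
Hence $\|\xi^*\|'\le-\lambda_0\|\xi^*\|+\frac34\lambda_0\|\eta\|$, and $U=\|\xi^*\|+2\|\eta\|$ satisfies $U'\le-\lambda_0U$.

Finally, $w-\bar w=(\tilde z,0,\tilde\xi)+(z-\tilde z,\eta,\xi^*)$ gives $\|w-\bar w\|\le2\|\tilde z\|+U$. Conversely, $\|\eta\|$, $\|\tilde z\|$ and $\|\xi^*\|$ are at most $1$, $\frac32$ and $\frac52$ times $\|w-\bar w\|$, respectively. ∎

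Call a map *rational piecewise affine* if its real coordinates are built from rational affine functions by finitely many rational linear combinations and applications of $t\mapsto t_+=\max\{t,0\}$. This class is closed under maxima, minima and absolute values.

**Proposition 5.** *Let $(z,r)\mapsto N_r(z)\in\mathbb C^{d_1}$ be rational piecewise affine on $\mathbb C^{d_1}\times\mathbb R$. There is $d_2$ with the following property. For every sufficiently small rational $\varepsilon>0$, there are a rational matrix $Q\succ0$ and rational vectors $q_0,q_1$ such that, for every $r$,*
$$\Omega=\mathbb R^{4d_1}\times\mathbb R_+^{2d_2},\qquad g(v)=\tfrac12\langle Qv,v\rangle+\langle q_0+rq_1,v\rangle$$
*realizes $\varepsilon N_r$.*

*Proof.* List the applications of $(\cdot)_+$ in order of evaluation, using $t=t_+-(-t)_+$ for the affine terms of the output. This gives $pN_r(u_2/(2\delta))=E_3\zeta$, where $\zeta\in\mathbb R^{d_2}$ is the unique solution of
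$$\zeta=(E_1\zeta+E_2u_2+e_r)_+. \tag{12}$$
Here all coefficients are rational, $E_1$ is strictly lower triangular, and $e_r$ is affine in $r$. Multiplying $\zeta_j$ by the $j$-th power of a small positive rational, we may assume $\|E_1\|\le\frac18$.

For $v'=(\zeta,\zeta')\in\mathbb R_+^{2d_2}$, consider the complementarity merit function
$$\mathcal E(u_2,v')=\tfrac12\|\zeta-\zeta'-E_1\zeta-E_2u_2-e_r\|^2+\langle\zeta,\zeta'\rangle\ge0.$$
It vanishes at exactly one $v'$, whose first component solves (12). Its quadratic part in $v'$ is
$$\tfrac12\|v'\|^2-\langle\zeta-\zeta',E_1\zeta\rangle+\tfrac12\|E_1\zeta\|^2\ge\tfrac14\|v'\|^2.$$
Expand $f(u,v'):=\langle u_1,E_3\zeta\rangle-\mathcal E(u_2,v')$ as
$$f(u,v')=\tfrac12\langle Su,u\rangle+\langle l_0,u\rangle+\langle Zu+l_1,v'\rangle-\tfrac12\langle Hv',v'\rangle+\text{const}.$$
The matrices $S=S^{\top}$, $Z$ and $H\succeq\frac12I$ do not depend on $r$, while $l_0,l_1$ are affine in $r$.

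Let $\Theta_0(u)$ maximize $f(u,\cdot)$ over $\mathbb R^{2d_2}_+$, and put
$$\Psi_0(u)=(\nabla_uf)(u,\Theta_0(u))=Su+l_0+Z^{\top}\Theta_0(u).$$
Both maps are Lipschitz, uniformly in $r$. If $u_1=0$, then $\Theta_0(u)$ is the zero of $\mathcal E$. At that point $\nabla_{u_1}f=E_3\zeta$ and $\nabla_{u_2}f=0$. Hence $\Psi_0(0,2\delta z)=(pN_r(z),0)$.

Let $P=P_0+\varepsilon S$, which is positive definite for small $\varepsilon$. With $\|x\|^2_{P^{-1}}=\langle P^{-1}x,x\rangle$, define
$$g(v,v')=\tfrac12\|v-Z^{\top}v'-\varepsilon l_0\|_{P^{-1}}^2+\tfrac1{2\varepsilon}\langle Hv',v'\rangle-\langle l_1,v'\rangle-\tfrac12\|v\|^2-\tfrac12\|v'\|^2.$$
Its Hessian $Q$ does not depend on $r$, and its linear term is affine in $r$. As $\varepsilon\to0$, the $vv$ block of $Q$ tends to $P_0^{-1}-I\succ0$, the mixed block stays bounded, and the $v'v'$ block is at least $(\frac1{2\varepsilon}-1)I$. So $Q\succ0$ for small $\varepsilon$.

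To compute $\operatorname{prox}^g_\Omega(u,0)$, minimize first over $v$. This gives $v=Pu+Z^{\top}v'+\varepsilon l_0$. It remains to minimize $\frac1{2\varepsilon}\langle Hv',v'\rangle-\langle Zu+l_1,v'\rangle$ over $v'\ge0$, which gives $v'=\varepsilon\Theta_0(u)$. Thus
$$\operatorname{prox}^g_\Omega(u,0)=\big(P_0u+\varepsilon\Psi_0(u),\ \varepsilon\Theta_0(u)\big).$$
The Lipschitz bound in Definition 1 holds for small $\varepsilon$, and the constant term of $g$ can be dropped. ∎

## 4 Finite-time stability analysis

By Proposition 5, we may prescribe any sufficiently small piecewise affine perturbation of a rotation. We now build one that tests a machine from all of its configurations.

### 4.1 A counter machine

Let $(\mathsf T_k)_{k\ge1}$ be a standard enumeration of Turing machines. Call $\mathsf T_k$ *total* if it halts on every input. The set of such $k$ is $\Pi^0_2$-complete [16]. In particular, neither this set nor its complement is recursively enumerable.

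A *counter machine* consists of a set $\mathcal D\subset\{0,1\}^m$ and a map $\Delta:\mathcal D\to\{-1,0,1\}^m$ such that $\Delta_j(b)\ge0$ whenever $b_j=0$. An *infinite run* is a sequence $n^l\in\mathbb Z_{\ge0}^m$ with
$$\operatorname{sgn}n^l\in\mathcal D,\qquad n^{l+1}=n^l+\Delta(\operatorname{sgn}n^l).$$

**Lemma 6.** *There is one counter machine with the following properties for every $k\ge1$, where $r=10^{10k}$.*

*(i) Every infinite run has $n_1=0$ at some step.*

*(ii) If $\mathsf T_k$ is not total, some infinite run has $n_1=r$ whenever $n_2\ne0$.*

*(iii) If some infinite run has $10^{-5}r<n_1<10^5r$ whenever $n_2\ne0$, then $\mathsf T_k$ is not total.*

*Proof.* Programs with increment, test-and-decrement and halt instructions compute all partial recursive functions [17]. The intervals $(10^{10k-5},10^{10k+5})$ are disjoint. So there is such a program $\mathsf U$ which, on input $(\mathsf x,\mathsf y)$ with $\mathsf x$ in the $k$-th interval, halts exactly when $\mathsf T_k$ halts on $\mathsf y$.

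Consider the following program. It has registers $\mathsf x,\mathsf y,\mathsf b$, and its scratch registers are a buffer, a timer and the registers of $\mathsf U$.

1. Execute an idle instruction $\mathsf{Start}$, then clear all scratch registers.
2. Copy $\mathsf x,\mathsf y$ to the inputs of $\mathsf U$, and $\mathsf b$ to the timer. Each copy empties the source into the target and the buffer, then empties the buffer back into the source.
3. Run $\mathsf U$, testing and decrementing the timer before each instruction. Halt if $\mathsf U$ halts. If the timer is found empty, increment $\mathsf b$ and return to $\mathsf{Start}$.

Each inner loop decreases a register that it does not increase. Hence every infinite computation, from any configuration, visits $\mathsf{Start}$ infinitely often. At all these visits $\mathsf x,\mathsf y$ have the same values, and $\mathsf x$ is emptied between visits. Since $\mathsf b$ grows, a computation from $\mathsf{Start}$ is infinite exactly when $\mathsf U$ does not halt on $(\mathsf x,\mathsf y)$.

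Insert idle instructions so that no instruction is its own successor. Use one counter for each register and one for each instruction. Let $\mathcal D$ consist of the patterns in which exactly one instruction counter is nonzero, and that instruction is not a halt. Let $\Delta$ execute the instruction and move one unit from its counter to the counter of its successor.

In an infinite run the nonzero instruction counter always equals $1$, since otherwise the next pattern lies outside $\mathcal D$. So infinite runs are exactly the infinite computations of the program. Take counter 1 to be $\mathsf x$ and counter 2 to be $\mathsf{Start}$. ∎

### 4.2 A system of oscillators

For $x\in\mathbb C=\mathbb R^2$, let $|x|_1$ and $|x|_\infty$ be the usual norms. For $b\ge0$, let $[x]_b$ be the projection of $x$ onto the square $\{|\cdot|_\infty\le b\}$. Then $[x]_b=x$ if $|x|\le b$, and a coordinatewise check gives
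$$|[x]_b|\le\min\{|x|,\sqrt2\,b\},\qquad |x-[x]_b|\le|x|,\qquad |x|\min\{|x|,b\}\le\operatorname{Re}(\bar x[x]_b)\le|x|^2. \tag{13}$$
Put $\operatorname{bit}(x)=\min\{1,(|x|_\infty-2)_+\}$. It equals $0$ for $|x|\le2$ and $1$ for $|x|\ge5$.

The state is $z=(a,s,c_1,c_2,x_1,\dots,x_m,y_1,\dots,y_m)\in\mathbb C^{2m+4}$. The $x_j$ store the counters of Lemma 6, the $y_j$ remember which counters are nonzero, and $c_1,c_2$ form a clock. The variable $a$ grows while the computation proceeds, and $s$ shuts the system down after a halt or an error.

Let $K=10^4$. For $b\in\{0,1\}^m$ define
$$W=\big(\operatorname{Re}(c_1+c_2)-\tfrac74\big)_+,\quad R=\big(\operatorname{Re}(c_1-c_2)-\tfrac74\big)_+,\quad \chi_b=\min_j\big(1-|\operatorname{bit}(8y_j)-b_j|\big).$$
Here $W$ is the writing pulse and $R$ is the reading pulse. Let $D\ge0$ be the sum of all the following terms.

| | Term | What it detects |
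|---|---|---|
| D1 | $(2-\lvert a\rvert_\infty)_+$ | small $a$ |
| D2 | $(\lvert c_j\rvert_\infty-1)_++(1-\lvert c_j\rvert_1)_+$, $j=1,2$ | wrong clock amplitude |
| D3 | $\min\{R,\lvert x_j\rvert_\infty-1,6-\lvert x_j\rvert_\infty\}_+$, $j\le m$ | ambiguous counter |
| D4 | $\min\{R,-\operatorname{Re}x_j\}_+$, $j\le m$ | negative counter |
| D5 | $\min\{W,\chi_b\}$, $b\notin\mathcal D$ | halting |
| D6 | $\min\{R,\operatorname{bit}(x_2),(r-\lvert x_1\rvert_\infty)_++(\lvert x_1\rvert_\infty-Kr)_+\}$ | wrong machine index |

With $B=4|s|_1+D$ and $L(x)=[x]_{|a|_1}-x$, consider
$$\begin{aligned}
\dot a&=ia+\varepsilon\,(a-2[a]_B), &\dot s&=is+\varepsilon\,([a]_B-s),\\
\dot c_1&=ic_1+\varepsilon L(c_1), &\dot c_2&=ic_2+\varepsilon\,(ic_2+L(c_2)),\\
\dot x_j&=ix_j+\varepsilon\Big(L(x_j)+K\sum_{b\in\mathcal D}\Delta_j(b)\min\{W,\chi_b\}\Big),\quad
&\dot y_j&=iy_j+\varepsilon\Big(L(y_j)+K\big[[c_1]_{\operatorname{bit}(x_j)}-y_j\big]_R\Big).
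\end{aligned}\tag{14}$$
This system has the form $\dot z=iz+\varepsilon N_r(z)$. The map $N_r(z)$ is rational piecewise affine in $(z,r)$, does not depend on $\varepsilon$, and satisfies $N_r(0)=0$.

Fix $\varepsilon=1/M$, where $M\ge14$ is an even integer large enough for Proposition 5. Let $(\mathrm P_k)$ denote problem (1) with the operators (9) and the pair $(\Omega,g_k)$ that this proposition gives for $r=10^{10k}$. Then $g_k$ has the form (2), and nothing else depends on $k$.

**Lemma 7.** *Every solution of (14) with $|a(0)|\le1$ satisfies $\|z(t)\|\le Ce^{-\varepsilon t/2}\|z(0)\|$, where $C$ depends only on $m$. An arbitrary solution either tends to $0$ exponentially or has all of the following properties:*

- *$|a(t)|\to\infty$;*
- *all terms $L(\cdot)$ vanish for large $t$;*
- *$\int_0^\infty\min\{1,D\}\,dt<\infty$.*

*Proof.* Call a time *damped* if $B\ge|a|$. On an interval of damped times, (13) gives
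$$|a|'=-\varepsilon|a|,\qquad |s|'\le\varepsilon(|a|-|s|),\qquad |c_j|'\le\varepsilon(2|a|-|c_j|).$$
For $x\in\{x_j,y_j\}$ it gives
$$|x|'\le\varepsilon\big(2|a|+2^mK(|c_1|+|c_2|)-|x|\big).$$
This system of inequalities is triangular. Hence, for $t_0\le t$ in such an interval,
$$\|z(t)\|\le Ce^{-\varepsilon(t-t_0)/2}\|z(t_0)\|. \tag{15}$$
By D1, every time with $|a|\le1$ is damped. So the set $|a|\le1$ is forward invariant, which proves the first claim.

Now let $a(0)\ne0$. By (13), $\big||a|'\big|\le\varepsilon|a|$, so $a$ never vanishes. Put
$$\omega=[a]_B/a,\qquad \vartheta=\min\{1,B/|a|\},\qquad \sigma=\operatorname{Re}(s/a).$$
Then $(s/a)'=\varepsilon\big(\omega-2(1-\omega)s/a\big)$. If $\vartheta=1$, then $\omega=1$. If $\vartheta<1$, then $|s/a|\le\vartheta/4$, and (13) gives $\operatorname{Re}\omega\ge\vartheta$ and $|1-\omega|\le1$. In both cases $|\omega|\le\sqrt2\,\vartheta$. Therefore
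$$\dot\sigma\ge\tfrac\varepsilon2\vartheta\ge\tfrac\varepsilon2\min\{1,4|\sigma|\},\qquad (\ln|a|)'=\varepsilon(1-2\operatorname{Re}\omega)\ge\varepsilon-6\dot\sigma. \tag{16}$$

Thus $[0,\infty)$ splits into three consecutive, possibly empty, intervals
$$I_1=\{\sigma\le-\tfrac14\},\qquad I_2=\{|\sigma|<\tfrac14\},\qquad I_3=\{\sigma\ge\tfrac14\}.$$
All times in $I_1$ and $I_3$ are damped, and $I_1$ is bounded. By (16),
$$|a(t)|\ge e^{-3}e^{\varepsilon(t-t_0)}|a(t_0)|\qquad\text{for } t_0\le t\text{ in }I_2. \tag{17}$$

If $I_3$ is nonempty, then $z\to0$ exponentially by (15). Suppose that it is empty. Then $I_2$ is unbounded, so $|a|$ grows exponentially by (17). Also $\sigma\le0$ at all times, because by (16) a positive value would grow to $\frac14$.

Now (16) gives $|\sigma(t)|=O(e^{-2\varepsilon t})$ and $\int_t^\infty\vartheta\le2|\sigma(t)|/\varepsilon$. Since $|a(t)|=O(e^{\varepsilon t})$, summing over unit intervals yields
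$$\int_0^\infty\min\{|a|,B\}\,dt=\int_0^\infty|a|\vartheta\,dt<\infty.$$
Hence $\min\{1,D\}$ is integrable.

Finally, $\operatorname{Re}(\bar xL(x))\le0$ by (13). So $c_1,c_2$ are bounded, and $x_j,y_j$ grow at most linearly. Eventually $|a|$ exceeds all their moduli, and the terms $L(\cdot)$ vanish. ∎

**Lemma 8.** *Let $r=10^{10k}$. Every solution of (14) tends to $0$ if and only if $\mathsf T_k$ is total.*

*Proof.* **Step 1: one clock cycle.** In this step suppose that the terms $L(\cdot)$ are absent, that $c_1=e^{i(t+\theta)}$, and that $c_2=e^{i\varepsilon t}c_1$. Put
$$\mathcal W_l=\big[(2l-\tfrac12)\pi M,\ (2l+\tfrac12)\pi M\big],\qquad \mathcal R_l=\mathcal W_l-\pi M.$$
Since $|c_1\pm c_2|^2=2\pm2\cos\varepsilon t$, we have $W=0$ on $\mathcal R_l$ and $R=0$ on $\mathcal W_l$. Moreover $W,R\le\frac14$, and $\operatorname{Re}c_1>\frac34$ wherever $W$ or $R$ is positive.

Translation by $\pi M$ preserves $c_1$ and changes the sign of $c_2$. Hence the numbers
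$$\kappa=\varepsilon\int_{\mathcal W_l}W\,dt=\varepsilon\int_{\mathcal R_l}R\,dt,\qquad A=\varepsilon K\int_{\mathcal W_l}W\bar c_1\,dt$$
do not depend on $l$.

If $|t|\le M/4$ and $\operatorname{dist}(t+\theta,2\pi\mathbb Z)\le\frac14$, then $W\ge\cos\frac14+\cos\frac12-\frac74\ge\frac3{32}$. These times have measure at least $\frac12\lfloor M/(4\pi)\rfloor\ge M/(16\pi)$. So $3/(512\pi)\le\kappa\le\pi/4$. Also $\operatorname{Re}A\ge\frac34K\kappa\ge\frac34|A|$. Using $\cos(2\arccos\frac34)=\frac18$, we obtain
$$K\kappa>18,\qquad 13<|A|<K,\qquad \operatorname{Re}(Ac_1)\ge|A|/8>1\ \text{ wherever }R>0. \tag{18}$$

The quantity $x_j\bar c_1$ is constant on $\mathcal R_l$; call its value $X_j^l$. Likewise $y_j\bar c_1$ is constant on $\mathcal W_l$. Suppose that $|X_j^l|\notin[2,5]$ for all $j$. Then $\operatorname{bit}(x_j)$ has a constant value $b_j^l\in\{0,1\}$ on $\mathcal R_l$, and the following two facts hold.

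*Reading.* On $\mathcal R_l$, the error $\zeta_j=y_j-b_j^lc_1$ satisfies $\dot\zeta_j=i\zeta_j-\varepsilon K[\zeta_j]_R$. By (13), $|\zeta_j|$ is nonincreasing, and $|\zeta_j|'\le-\varepsilon KR$ while $|\zeta_j|\ge\frac14$. So over $\mathcal R_l$,
$$|\zeta_j|_{\rm end}\le\max\{\tfrac14,\ |\zeta_j|_{\rm start}-18\}. \tag{19}$$

*Writing.* Suppose that all final errors are at most $\frac14$. Then $\operatorname{bit}(8y_j)=b^l_j$ on $\mathcal W_l$. So $\chi_b=1$ there for $b=b^l$, and $\chi_b=0$ for every other $b$. If $b^l\in\mathcal D$, it follows that
$$X^{l+1}=X^l+A\,\Delta(b^l). \tag{20}$$

**Step 2: a non-total machine gives an unbounded solution.** Let $(n^l)_{l\ge0}$ be a run as in Lemma 6(ii). Take the clocks of Step 1 with $\theta=0$. Solve the equations for $x$ and $y$ without the terms $L(\cdot)$, starting at the left end of $\mathcal R_0$ with $X^0=An^0$ and $y=0$.

By induction using (18)–(20), each reading starts with errors at most $\frac54$ and ends with errors at most $\frac14$, and
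$$X^l=An^l,\qquad b^l=\operatorname{sgn}n^l\in\mathcal D.$$
Hence D2 and D5 vanish. On $\mathcal R_l$, each $|x_j|_\infty$ is either $0$ or greater than $6$, so D3 vanishes. By (18), D4 vanishes. If $b_2^l=1$, then $r<|x_1|_\infty<Kr$ on $\mathcal R_l$, so D6 vanishes.

Now take $s=0$ and $a=a^0e^{(i+\varepsilon)t}$. Since $x$ and $y$ grow at most linearly, we can choose $a^0$ so that $|a|\ge\max_j\{3,|x_j|,|y_j|\}$ at all times considered. Then $B=0$ and all terms $L(\cdot)$ vanish. This is an unbounded solution of (14).

**Step 3: a solution not tending to $0$ gives an infinite run.** Apply Lemma 7 to such a solution. For large $t$ the clocks rotate freely, so each term in D2 is periodic. Since $\min\{1,D\}$ is integrable, these terms vanish. Evaluating them when $c_j$ is real gives $|c_1|=|c_2|=1$. After a time shift, Step 1 therefore applies for all large $l$. Integrability also gives:

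$(*)$ There are only finitely many $l$ such that $D\ge R$ throughout $\mathcal R_l$ or $D\ge W$ throughout $\mathcal W_l$.

If $|X_j^l|\in[2,5]$, then the corresponding term in D3 equals $R$ on $\mathcal R_l$. By $(*)$, the pattern $b^l$ is thus defined for all large $l$. An error increases by at most $1$ between two readings, so (19) shows that the final errors are eventually at most $\frac14$. Then D5 and $(*)$ give $b^l\in\mathcal D$ for large $l$. Hence (20) holds for all $l\ge l_0$, say, and
$$X_j^l=X_j^{l_0}+A\hat n_j^l,\qquad \hat n^l_j\in\mathbb Z.$$
If $\hat n_j^l\le-|X_j^{l_0}|-1$, then by (18) the corresponding term in D4 equals $R$ on $\mathcal R_l$. By $(*)$, each sequence $(\hat n_j^l)_l$ is bounded below.

We define integers $n_j^l$ in two cases.

- Suppose that $b_j^{l_j}=0$ for some $l_j\ge l_0$. Put $n_j^l=\hat n_j^l-\hat n_j^{l_j}$. Then $|X_j^l-An_j^l|<2$, so $b_j^l=0$ exactly when $n_j^l=0$. Since $\Delta_j(b)\ge0$ when $b_j=0$, we have $n_j^l\ge0$ for $l\ge l_j$.
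- Otherwise $b_j^l=1$ for all $l\ge l_0$. Put $n_j^l=\hat n_j^l-\min_{l'\ge l_0}\hat n_j^{l'}+1\ge1$.

For large $l$, the vectors $n^l$ form an infinite run. By Lemma 6(i), counter 1 falls under the first case.

Finally, D6 and $(*)$ give $r-1<|X_1^l|<2Kr$ for all large $l$ with $n_2^l\ne0$. For these $l$,
$$10^{-5}r<\frac{r-3}{K}<n_1^l<\frac{2Kr+2}{13}<10^5r.$$
By Lemma 6(iii), applied to a tail of the run, $\mathsf T_k$ is not total. ∎

We can now prove the main result of this section.

**Theorem 9.** *For every $k$, the solution $\bar w$ of $(\mathrm P_k)$ is locally exponentially stable for (3), and finite-time stable for (4). It is globally finite-time stable for (4) if and only if $\mathsf T_k$ is total.*

*Proof.* With $N=\varepsilon N_r$, equation (11) is (14) with time multiplied by $p$. Let $w$ solve (3), and take $\tilde z$ and $U$ from Lemma 4.

If $\|w(0)-\bar w\|\le\frac15$, then $\|\tilde z(0)\|\le1$. Lemmas 4(ii) and 7 then give local exponential stability. For an arbitrary initial point, the same lemmas show that either $w\to\bar w$ exponentially or $\|w\|\to\infty$. In the first case the settling time $a_1^{-1}\int_0^\infty\|\Xi(w(t))\|^{1-k_1}dt$ of (4) is finite.

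If $\mathsf T_k$ is total, Lemma 8 excludes the second case. If it is not total, Lemma 8 gives an unbounded orbit in the invariant subspace $\eta=0$. ∎

## 5 Fixed-time and predefined-time stability analysis

A total machine can have arbitrarily long computations, so Theorem 9 gives no uniform time bound. For (5), such a bound comes from the variable $a$, whose exponential growth increases the gain while a computation lasts.

**Theorem 10.** *Let $\lambda,\alpha,\mu>0$ satisfy $\alpha^2-\mu>2\lambda^2$. The problems $(\mathrm P_k)$ satisfy (H), and there is a constant $G_d>0$ such that the following holds for every $k\ge1$ and every $T_d>0$.*

*(i) If $\mathsf T_k$ is total, then the solution of $(\mathrm P_k)$ is a predefined-time stable equilibrium of (5), with $T(w(0))\le T_d$ for all $w(0)\in\mathbb R^d$.*

*(ii) If $\mathsf T_k$ is not total, then some trajectory of (5) tends to infinity at a finite time not exceeding $T_d$.*

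*Proof.* We first show that every solution of (14) satisfies
$$\int_0^\infty\phi(\|z(t)\|)\,dt\le C_1, \tag{21}$$
where $C_1$ does not depend on $r$ or $z(0)$.

If $a(0)=0$, all times are damped, and (21) follows from (15) and Lemma 1. Otherwise consider the intervals $I_1,I_2,I_3$ from the proof of Lemma 7. The integrals over $I_1$ and $I_3$ are uniformly bounded, again by (15) and Lemma 1.

The times in $I_2$ with $|a|<1$ are damped, so $\dot\sigma\ge\varepsilon/2$ at those times. Since $\sigma$ is nondecreasing and varies by at most $\frac12$ on $I_2$, they have measure at most $1/\varepsilon$. As $\phi\le1$, they contribute at most $1/\varepsilon$.

At the remaining times in $I_2$ we have $\phi(\|z\|)\le\phi(1/|a|)$. By (17), Lemma 1 applies to $1/|a|$ on $I_2$ with $C=e^3$ and $c=\varepsilon$. This proves (21).

Now let $w$ solve (3). Lemma 4(ii) gives
$$\phi(\|w-\bar w\|)\le5^\nu\big(\phi(\|\tilde z\|)+\phi(U)\big).$$
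By (21), and by Lemma 1 applied to $U$,
$$\int_0^\infty\phi(\|w-\bar w\|)\,dt\le5^\nu\Big(\frac{C_1}p+\frac2{\lambda_0\nu}\Big)=:C_2.$$
Take $G_d=C_0C_2$. By (7), system (5) traverses every nonconstant forward orbit of (3) in time at most $T_d$.

By the proof of Theorem 9, $\bar w$ is Lyapunov stable, all orbits tend to $\bar w$ in case (i), and some orbit tends to infinity in case (ii). ∎

**Corollary 11.** *Within the family $(\mathrm P_k)$, global finite-time stability of (4), fixed-time stability of (5), and predefined-time stability of (5) with the above $G_d$ are $\Pi_2^0$-complete properties of $k$. No algorithm decides any of them, and every sufficient condition that an algorithm can confirm fails for infinitely many stable problems.*

*In particular, infinitely many predefined-time stable problems $(\mathrm P_k)$ have no semialgebraic, radially unbounded $C^1$ function $V$ such that $V(\bar w)=0$ and*
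$$V(w)>0,\qquad \langle\nabla V(w),\Xi(w)\rangle>0\qquad\text{for all } w\ne\bar w.$$

*Proof.* By Theorems 9 and 10, each property holds exactly when $\mathsf T_k$ is total. This set of indices is not recursively enumerable, so every recursively enumerable subset omits infinitely many of its elements.

For the last claim, enumerate all Boolean combinations of polynomial inequalities in $d+1$ variables with undetermined real coefficients. For each one, consider the statement that some choice of coefficients defines the graph of a function $V$ as above. This is a first-order sentence over the reals with rational coefficients, so it is decidable by Tarski's theorem [18]. Hence the indices admitting such a $V$ form a recursively enumerable set. For each of them, (3) is globally asymptotically stable, so $\mathsf T_k$ is total. ∎

**Remark 1.** The substitution $v=F(w)$ turns $(\mathrm P_k)$ into a mixed linear complementarity problem whose matrix $hF^{-1}+Q$ has positive definite symmetric part. Its solution can therefore be computed exactly. What is undecidable is whether the dynamical system always finds that solution.

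**Remark 2.** By Proposition 3, the constant $2$ in the condition $\alpha^2-\mu>2\lambda^2$ cannot be lowered. For the operators (9), $\|F-h\|=2\delta$ and $\operatorname{sym}(F+h)=2\lambda_0I$, and $\delta/\lambda_0$ can be taken arbitrarily close to $1$.

## 6 Attractors of the dynamical system

Under (H), the only equilibrium is $\bar w$. So the flow on an invariant manifold that avoids $\bar w$ has no rest points. We show that, up to the choice of time unit, this is the only restriction.

**Lemma 12.** *There is $\varepsilon_0>0$, depending only on $\lambda_0,\delta,p$, such that every $\varepsilon_0$-Lipschitz map $N$ is realized with $d_2=0$, $\Omega=\mathbb R^d$ and some proper lower semicontinuous convex $g$.*

*Proof.* Put $\theta=\min\{1-\lambda_0/\delta,\ \lambda_0/(2\delta)\}$ and $\varepsilon_0=\theta\delta/p$. The map $T(z)=\frac p\theta N(z/\delta)$ is nonexpansive. Define the convex function
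$$g_T(v_1,v_2)=\sup_z\Big\{\langle v_2,z\rangle-\langle v_1,Tz\rangle-\tfrac12\|z\|^2+\tfrac12\|Tz\|^2\Big\}.$$
This is Fitzpatrick's function [13] in rotated coordinates.

At $(v_1,v_2)=(Tz_0,z_0)$, the expression in braces equals
$$\tfrac12\|z_0\|^2-\tfrac12\|Tz_0\|^2-\tfrac12\|z-z_0\|^2+\tfrac12\|Tz-Tz_0\|^2,$$
which is maximal at $z=z_0$. Hence $g_T$ is proper and $(-Tz_0,z_0)\in\partial g_T(Tz_0,z_0)$. Equivalently, $\operatorname{prox}^{g_T}(0,2z_0)=(Tz_0,z_0)$.

Thus $\Psi=\frac\theta2(2\operatorname{prox}^{g_T}-I)$ is a $\theta/2$-Lipschitz gradient field with $\Psi(0,2\delta z)=(pN(z),0)$. The gradient field $2(P_0+\Psi)-I$ has Lipschitz constant at most $\lambda_0/\delta+\theta\le1$. By Moreau's characterization, $P_0+\Psi$ is a proximal operator. ∎

**Theorem 13.** *Let $\alpha^2-\mu>2\lambda^2$, and let $X$ be a smooth nowhere vanishing vector field on a closed manifold $\mathcal M$. There is a problem (1), with linear operators (9) satisfying (H), for which (3) has an asymptotically stable invariant manifold whose flow is smoothly conjugate to that of a positive constant multiple of $X$. Systems (4) and (5) have the same attractor, with the same orbits.*

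*Proof.* Take a finite partition of unity subordinate to flow boxes of $X$, and a smooth embedding of $\mathcal M$ with positive coordinates. The products of these functions form a smooth embedding $\psi=(\psi_1,\dots,\psi_{d_1})$ with $\psi_j\ge0$. For each $j$ there is a smooth function $t_j$ on $\mathcal M$ with $Xt_j=1$ on the support of $\psi_j$.

For $\omega\ge1$ put $\iota_j=\psi_je^{i\omega t_j}$. Given $x,x'\in\mathcal M$, write $\varrho=\|\iota(x)-\iota(x')\|$. Since $\varrho\ge\|\psi(x)-\psi(x')\|$, the map $\iota$ is an embedding. It satisfies
$$\omega^{-1}X\iota=i\iota+E,\qquad E_j=\omega^{-1}(X\psi_j)e^{i\omega t_j}.$$

Below, $C$ denotes constants independent of $\omega$. Every smooth function on $\mathcal M$ is Lipschitz with respect to $\|\psi(x)-\psi(x')\|$. Hence $\beta_j:=|e^{i\omega t_j(x)}-e^{i\omega t_j(x')}|$ satisfies
$$\beta_j\le C\omega\varrho,\qquad \psi_j(x)\beta_j\le|\iota_j(x)-\iota_j(x')|+|\psi_j(x)-\psi_j(x')|\le2\varrho.$$
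Along flow lines, $\psi_j$ is nonnegative with bounded second derivative, so $|X\psi_j|^2\le C\psi_j$. It follows that $|X\psi_j(x)|\beta_j\le C\sqrt\omega\,\varrho$, and therefore
$$\|E(x)-E(x')\|\le C\omega^{-1/2}\varrho.$$
Fix $\omega$ so large that $E$, viewed as a map on $\Sigma=\iota(\mathcal M)$, is $\varepsilon_0/8$-Lipschitz.

On a thin tubular neighborhood of $\Sigma$, the nearest-point projection $\pi$ is $2$-Lipschitz. On that neighborhood define
$$N(z)=E(\pi z)-\tfrac{\varepsilon_0}4(z-\pi z).$$
This map is $\varepsilon_0$-Lipschitz. By Kirszbraun's theorem it extends to $\mathbb C^{d_1}$ with the same constant.

On $\Sigma$, equation (11) is the image of $pX/\omega$ under $\iota$. The vector $i\pi z+E(\pi z)$ is tangent to $\Sigma$ at $\pi z$, so near $\Sigma$,
$$\frac{d}{dt}\tfrac12\|z-\pi z\|^2=\langle z-\pi z,\dot z\rangle=-\frac{p\varepsilon_0}4\|z-\pi z\|^2.$$
Thus $\Sigma$ is asymptotically stable for (11). By Lemmas 12 and 4(i), $\Sigma\times\{0\}$ is asymptotically stable for (3) with a suitable $g$. This compact set contains no zero of $\Xi$, so the gains in (4) and (5) are bounded above and away from zero near it. ∎

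## 7 Conclusion

Under Assumption (H), the finite-time and predefined-time systems for GIMVIPs change character at $\alpha^2-\mu=2\lambda^2$. Below this value they always reach the solution. Above it, their global stability is undecidable even when only the linear term of a convex quadratic function varies, and they can be attracted to any smooth flow without rest points on a closed manifold. Consequently, no checkable weakening of the smallness conditions in [3] can capture all stable problems.

Our dimension is fixed but large, and we have not tried to reduce it. We leave open the least dimension in which stability is undecidable, and whether it is decidable on the boundary $\alpha^2-\mu=2\lambda^2$.
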